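# Almost sure convergence of the iterates in nonconvex nonsmooth descent, and what it costs

Claude

*Autonomous unpublished manuscript*

**Abstract** For a locally Lipschitz function on $\mathbb R^n$ with a bounded level set, the convergence theorem for Yousefpour's combination of Goldstein descent and BFGS concerns cluster points only. For $n\ge2$ and the same class of functions, we give a randomized descent method whose whole sequence of iterates converges almost surely to a Clarke stationary point. If the available subgradient equals the gradient almost everywhere, the iterate after $N$ evaluations is Goldstein $(\varepsilon,\varepsilon)$-stationary with $\varepsilon=O(N^{-1/\max\{n-1,4\}})$. A variant that uses only function values gives $\varepsilon=O(N^{-1/(n-1)}\log^4N)$. The constants depend on the function and on the run. We also prove that no method using local information, randomized or not, can guarantee convergence together with a prescribed rate $o(N^{-1/(n-1)})$. Among convergent methods our rates are therefore optimal for $n\ge5$, and optimal up to logarithms for $n=2,3,4$.

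**Keywords** Lipschitz functions · Goldstein subdifferential · Convergence of iterates · Variable metric method · Oracle complexity

**Mathematics Subject Classification** 49J52 · 90C26 · 90C60

## 1 Introduction

A minimization method is expected to produce points that approach a solution. For general locally Lipschitz functions, the standard theory promises less. Yousefpour [1] combines descent along approximate Goldstein subgradients [2] with BFGS updates. His main result [1, Theorem 4.1] assumes a bounded initial level set. It states that the method either stops after finitely many steps or has only Clarke stationary cluster points. Results of the same form are known for gradient sampling [3, 4] and for other variable metric methods [5, 6]. They allow the iterates to wander forever, and they give no rate.

Rates are now well understood. The randomized methods of Zhang et al. [7] and Davis et al. [8] find a Goldstein $(\delta,\varepsilon)$-stationary point with $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations, where $\tilde O$ hides logarithms. Better bounds in low dimension are given in [8]. The anytime method of Padmanabhan, Song and Zhang [9] reports after $N$ evaluations an $(\varepsilon,\varepsilon)$-stationary point with $\varepsilon=\tilde O(N^{-1/4})$. Lower bounds are proved in [10] for high dimension and in [11, 12] for deterministic methods. These complexity bounds say nothing about convergence of the reported points.

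Convergence of the iterates of descent methods is known under additional structure, such as a Łojasiewicz inequality [13, 14], or growth and regularity at a minimizer [15, 16]. Without such structure it can fail even for $C^\infty$ functions [13]. Convergence alone can be forced by exhaustive minimization of $f$ plus a vanishing perturbation, which is a classical selection principle (see [17]). We ask how fast a convergent method can approach stationarity, and whether it can be a descent method.

We answer both questions under the assumptions on $f$ made in [1]. Let $\Gamma f(x)$ be the infimum of the numbers $\varepsilon$ for which $x$ is $(\varepsilon,\varepsilon)$-stationary, let $y_N$ be the iterate available after $N$ evaluations, and let $n\ge2$.

- Theorem 4.1 gives a randomized method with nonincreasing function values whose iterates converge almost surely to a Clarke stationary point. It satisfies $\Gamma f(y_N)=O(N^{-1/\max\{n-1,4\}})$ when the gradient is returned almost everywhere. With function values alone it satisfies $\Gamma f(y_N)=O(N^{-1/(n-1)}\log^4N)$.
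- Theorem 5.1 shows that no method with a local oracle guarantees both convergence and a prescribed rate $o(N^{-1/(n-1)})$. This remains true for functions all of whose stationary points are global minimizers.

Thus for $n\ge5$ the best rate compatible with convergence is exactly $N^{-1/(n-1)}$. For $n\ge6$ this is slower than $\tilde O(N^{-1/4})$, and every method with the latter guarantee fails to converge on some function. To our knowledge, both theorems are new. Our method keeps the outer structure of [1] and admits safeguarded BFGS matrices, but it has additional steps. We do not claim that the unmodified algorithm of [1] converges.

Several ingredients come from earlier work. The randomized inner loop is that of [7, 8], with a decreasing perturbation as in [9]. Confining a descent path by searching hyperplanes goes back to Vavasis [18] and to Bubeck and Mikulincer [19], and Algorithm 3 adapts the parallel trap of Hollender and Zampetakis [20]. Allocating evaluations by rank is used in global optimization [21]. The lower bound uses a hidden narrow channel, as Kornowski and Shamir do [22], and a convex function whose minimizer cannot be located exactly, in the spirit of [23]. The new parts are the summable error bound of Proposition 3.1, the rule in Step 3 of Algorithm 4 that reconciles selection with descent, and the nested construction of Section 5.

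Section 2 contains the preliminaries. Section 3 describes a search on hyperplane sections. In Section 4 this search is combined with descent and the convergence theorem is proved. Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 Notations

Throughout, $n\ge2$, $m=n-1$ and $\varepsilon_k=2^{-k}$. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed ball. For a positive definite matrix $H$ we put $\|w\|_H=\langle Hw,w\rangle^{1/2}$.

A *box* is a product of $n$ nondegenerate compact intervals, and $\operatorname{bd}Q$ is the boundary of a box $Q$. A *face* is a product of $n$ compact intervals of which exactly one is a single point. The facets of a box and its sections orthogonal to an edge are faces. Each face is identified with $[0,1]^m$ by the natural affine map.

### 2.2 Nonsmooth analysis

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. We use the following facts from [24].

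- The map $\partial f$ is upper semicontinuous with compact convex values. For convex $f$ it is the usual subdifferential.
- We have $\partial(f+g)\subset\partial f+\partial g$, and $0\in\partial f(x)$ at every local minimizer.
- If $f=\min_{i\le j}g_i$, then $\partial f(x)$ lies in the convex hull of the sets $\partial g_i(x)$ with $g_i(x)=f(x)$. Such indices $i$ are called *active* at $x$.

The Goldstein subdifferential [2] and the Goldstein modulus [25] are
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y),\qquad \Gamma f(x)=\inf\{\varepsilon>0:\operatorname{dist}(0,\partial_\varepsilon f(x))\le\varepsilon\}.$$
The point $x$ is $(\delta,\varepsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

**Lemma 2.1** *If $x_k\to x$ and $\Gamma f(x_k)\to0$, then $0\in\partial f(x)$.*

*Proof* Let $\eta>0$. The convex set $\partial f(x)+B(0,\eta)$ contains $\partial f(y)$ for all $y$ near $x$. Hence, for some $\varepsilon\in(0,\eta]$, it contains $\partial_\varepsilon f(x_k)$ for all large $k$. This gives $\operatorname{dist}(0,\partial f(x))\le2\eta$. □

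### 2.3 Evaluations

An *evaluation* at $x$ returns $f(x)$ and one vector $\xi(x)\in\partial f(x)$. Subgradients are used only in Algorithm 2. There we assume, as in [8, 9], that gradients are available almost everywhere:
$$\xi(x)=\nabla f(x)\quad\text{for almost every }x. \tag{1}$$
Arithmetic is exact, and cost is the number of evaluations. All oracles and decision rules are assumed measurable.

## 3 Search algorithm

A grid of $2^{km}$ points minimizes a Lipschitz function on $[0,1]^m$ with error $O(\varepsilon_k)$. We need errors that are summable after division by $\varepsilon_k$. This section obtains them at the same order of cost.

### 3.1 Search on a cube

For each $k\ge0$, let $W_k$ be a set of $2^{km}$ independent uniform points of $[0,1]^m$. These sets are drawn once and reused in all calls.

**Algorithm 1** Search at level $k$ for $g:[0,1]^m\to\mathbb R$

> **Step 1 (Grid)** Divide the cube into $P=2^{km}$ cubes of side $\varepsilon_k$ and evaluate $g$ at their centers. Rank the cubes $r=1,\dots,P$ by increasing value.
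>
> **Step 2 (Refinement)** Divide the cube of rank $r$ into $J_r^m$ equal cubes, where $J_r=\lceil(P/r)^{1/(2m)}\rceil$, and evaluate $g$ at their centers.
>
> **Step 3 (Sampling)** Evaluate $g$ on $W_k$.

Since $J_r^m\le2^m\sqrt{P/r}$, the algorithm uses at most $(2^{m+1}+2)2^{km}$ evaluations.

**Proposition 3.1** *Let $g$ be Lipschitz, and let $\gamma_k$ be the least value found at level $k$ minus $\min g$. Then $\sum_k\gamma_k/\varepsilon_k<\infty$ almost surely.*

*Proof* Assume $\min g=0$. Let $\Lambda>0$ be a Lipschitz constant for the maximum norm, and let $\mu(s)$ be the volume of $\{g\le s\}$.

Suppose that a cube containing a minimizer has rank $r$. The value at its center is at most $\Lambda\varepsilon_k/2$, so all cubes of rank at most $r$ lie in $\{g\le\Lambda\varepsilon_k\}$. Thus $r/P\le\mu(\Lambda\varepsilon_k)$, and Step 2 gives
$$\gamma_k/\varepsilon_k\le\Lambda/J_r\le\Lambda\,\mu(\Lambda\varepsilon_k)^{1/(2m)}\le\Lambda. \tag{2}$$

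Let $s_k$ be the least $s\ge0$ with $\mu(s)\ge2^{-k/2}$. By Step 3,
$$\mathbb P(\gamma_k>s_k)\le(1-2^{-k/2})^{2^k}\le\exp(-2^{k/2}).$$
By the Borel–Cantelli lemma, there is almost surely a $k_0$ such that $\gamma_k\le s_k$ for all $k\ge k_0$.

For $i\ge1$ put $\mathcal I_i=\{k:\gamma_k/\varepsilon_k>\Lambda2^{-i}\}$. Suppose that $k\in\mathcal I_i$ and $k\ge k_0+4mi$. Then $s_k>\Lambda\varepsilon_{k+i}$, and so
$$\mu(\Lambda\varepsilon_{k+i})<2^{-k/2}\le2^{-2mi}.$$
By (2), no index $k'\ge k+i$ belongs to $\mathcal I_i$. Hence $|\mathcal I_i|\le k_0+(4m+1)i$, and
$$\sum_k\gamma_k/\varepsilon_k\le\sum_{i\ge1}\Lambda2^{1-i}|\mathcal I_i|<\infty.\qquad\square$$

### 3.2 Selecting an anchor on a face

Fix an enumeration of the closed dyadic subcubes of $[0,1]^m$. For a face $S$, their images $U_1,U_2,\dots$ are called the *cells* of $S$.

For $k\ge1$, apply Algorithm 1 at level $k-i$ to $f$ on $U_i$, for $i=1,\dots,k$. Let $Z_k(S)$ be the set of all points evaluated. It is computed with $O(2^{km})$ evaluations.

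Let $v\in\mathbb R^n$ be a standard Gaussian vector, also drawn once. The *anchor* is a point
$$t_k(S)\in\arg\min\{f(z)+\varepsilon_k\langle v,z\rangle:z\in Z_k(S)\}.$$

**Proposition 3.2** *Let $f$ be locally Lipschitz, let $S$ be a fixed face, and put $f_S=\min_Sf$. Almost surely there is a point $x^*\in S$ with $f(x^*)=f_S$ such that:*

(a) *for every cell $U$ containing $x^*$, the numbers*
$$\beta_k(U)=\Big(\min_{Z_k(S)\cap U}f-f_S\Big)\Big/\varepsilon_k,$$
*which are defined for all large $k$, are summable;*

(b) *$t_k(S)\to x^*$ and $f(t_k(S))-f_S=o(\varepsilon_k)$.*

*Proof* The support function of the compact set $\arg\min_Sf$ is differentiable almost everywhere. Therefore $\langle v,\cdot\rangle$ almost surely has a unique minimizer $x^*$ on this set. Part (a) follows by applying Proposition 3.1 to each of the countably many cells.

Write $t_k=t_k(S)$. For a cell $U\ni x^*$, comparison with the best point of $Z_k(S)\cap U$ gives
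$$\frac{f(t_k)-f_S}{\varepsilon_k}+\langle v,t_k-x^*\rangle\le\beta_k(U)+\|v\|\operatorname{diam}U.$$
Since $U$ can be arbitrarily small, the upper limit of the left side is at most $0$. Its first term is nonnegative and its second is bounded. So every cluster point $t$ of $(t_k)$ satisfies $f(t)=f_S$ and $\langle v,t\rangle\le\langle v,x^*\rangle$, which forces $t=x^*$. The second term therefore tends to $0$, and then so does the first. □

## 4 Combining the search with a descent method

In this section $f$ is locally Lipschitz and the level set
$$M=\{x:f(x)\le f(x_1)\}$$
is bounded. Let $L\ge1$ be a Lipschitz constant of $f$ on a ball containing $M+B(0,2)$. The algorithms use neither $L$ nor a bound on $M$.

### 4.1 Computing an approximately stationary point

Fix $\kappa\ge1$ and put $c=1/(8\sqrt\kappa)$. The matrix $H$ below may be a BFGS matrix whose eigenvalues have been clipped to $[1,\kappa]$. Only these bounds enter the analysis.

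**Algorithm 2** Variable metric descent from $z$ with tolerance $\varepsilon$

> **Step 0 (Initialization)** Set $x=z$.
>
> **Step 1 (New inner loop)** Choose a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$. Set $w=\xi(x)$ and $l=1$.
>
> **Step 2 (Stopping condition)** If $\|w\|\le\varepsilon$, return $x$.
>
> **Step 3 (Trial step)** Draw $u$ uniformly from $B(0,1)$ and set $s=\frac\varepsilon2\big(-\frac{Hw}{\|Hw\|}+\frac ul\big)$. If $f(x+s)\le f(x)-c\varepsilon^2$, replace $x$ by $x+s$ and go to Step 1.
>
> **Step 4 (New subgradient)** Draw $\theta$ uniformly from $[0,1]$ and set $g=\xi(x+\theta s)$. Replace $w$ by the point of least $H$-norm in the segment $[w,g]$. Increase $l$ by one and go to Step 2.

**Proposition 4.1** *Assume (1), and let $z\in M$ and $\varepsilon\in(0,1]$. Almost surely Algorithm 2 returns a point $y$ with $\Gamma f(y)\le\varepsilon$ and*
$$f(y)\le f(z)-c\varepsilon\|y-z\|. \tag{3}$$
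*The expected number of evaluations is at most $C\varepsilon^{-2}+C\varepsilon^{-4}\,\mathbb E[f(z)-f(y)]$, where $C$ depends only on $L$ and $\kappa$.*

*Proof* We always have $x\in M$, $\|s\|\le\varepsilon$ and $w\in\partial_\varepsilon f(x)$. This gives both properties of $y$, provided that the algorithm stops.

Consider one inner loop. Put $A_l=\|w\|_H^2$ if pass $l$ reaches Step 3, and $A_l=0$ otherwise. In the first case $A_l>\varepsilon^2$. Put $D=4\kappa L^2$, and let $l\ge l_0:=\lceil4\sqrt\kappa L/\varepsilon\rceil$.

The vector $s$ has a density. By (1) and integration in polar coordinates, almost surely
$$\mathbb E_\theta\langle g,s\rangle=f(x+s)-f(x).$$
If the trial step is rejected, the right side exceeds $-c\varepsilon^2$. Since $\|Hw\|\le\sqrt{\kappa A_l}$, we then get
$$\mathbb E_\theta\langle g,Hw\rangle\le\|Hw\|\,(2c\varepsilon+L/l)\le\tfrac12\varepsilon\sqrt{A_l}\le\tfrac12A_l.$$
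Also $\|g-w\|_H^2\le D$. With $t=A_l/(2D)\in[0,1]$ it follows that
$$\mathbb E_\theta\|w+t(g-w)\|_H^2\le A_l-tA_l+t^2D=A_l-A_l^2/(4D).$$
The right side is nonnegative, and $A_{l+1}=0$ if the trial step is accepted. Writing $\mathcal F_l$ for the history before pass $l$, we obtain
$$\mathbb E[A_{l+1}\mid\mathcal F_l]\le A_l-A_l^2/(4D).$$

By Jensen's inequality and induction, $\mathbb E[A_{l+p}\mid\mathcal F_l]\le4D/p$. For $p=\lceil8D/\varepsilon^2\rceil$, Markov's inequality shows that the loop survives $p$ further passes with conditional probability at most $1/2$. So each inner loop has expected cost $O(\kappa L^2\varepsilon^{-2})$, conditionally on the history at its start.

Every accepted step lowers $f$ by at least $c\varepsilon^2$, and $f$ is bounded below on $M$. Hence the algorithm stops almost surely, after at most $1+(f(z)-f(y))/(c\varepsilon^2)$ inner loops. Summing their conditional expected costs completes the proof. □

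The next procedure, adapted from [20], uses no subgradients and has a smaller cost bound when $n\le4$. The *$J$-grid* of a face is the set of centers of the $J^m$ pieces obtained by dividing each of its edges into $J$ equal parts.

**Algorithm 3** Trapping at level $k$ from a point $z$ in a box $Q$

> **Step 0 (Initialization)** Set $R=Q$, $y=z$ and $\lambda=\varepsilon_k/2$.
>
> **Step 1 (Stopping condition)** If $\operatorname{diam}R\le\varepsilon_k$, return $y$.
>
> **Step 2 (Search)** Take the two sections of $R$ that divide a longest edge into thirds, and evaluate $f$ on their $k^32^k$-grids. Let $y'$ minimize $f+\lambda\|\cdot-y\|$ over these points and $y$.
>
> **Step 3 (Cut)** Remove from $R$ an outer third that is farthest from $y'$, keeping $R$ closed. Set $y=y'$, increase $\lambda$ by $\varepsilon_k/k^2$, and go to Step 1.

**Proposition 4.2** *Algorithm 3 returns a point $y\in Q$ that satisfies (3) with $\varepsilon=\varepsilon_k$. Suppose also that $z\in M$, that $f>f(z)$ on $\operatorname{bd}Q$, that the edges of $Q$ have length at most $2k$, and that $k$ is large enough in terms of $n$ and $L$. Then $\Gamma f(y)\le\varepsilon_k$, and $O(k^{3n-2}2^{km})$ evaluations are used.*

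*Proof* Each pass gives $f(y')\le f(y)-\lambda\|y'-y\|$ with $\lambda\ge c\varepsilon_k$, which proves (3). Any $n$ consecutive passes multiply the longest edge by at most $2/3$, so the algorithm stops. Under the additional assumptions there are $O(k)$ passes. This gives the cost bound, and it shows that $\lambda\le\varepsilon_k$ throughout when $k$ is large.

We prove by induction that, whenever Step 1 is reached,
$$f(w)+\lambda\|w-y\|>f(y)\quad\text{for all }w\in\operatorname{bd}R. \tag{4}$$
This holds initially. For $w$ on the old boundary,
$$f(w)+\lambda\|w-y'\|>f(y)-\lambda\|y-y'\|\ge f(y').$$

Now let $w$ lie on the new facet. We may assume $f(w)\le f(y')$, so that $w\in M$. Let $h$ be the length of the edge that was cut. Then $\|w-y'\|\ge h/6$, and some grid point $w'$ satisfies $\|w-w'\|\le\sqrt n\,h\varepsilon_k/k^3\le1$. The choice of $y'$ and the triangle inequality give $f(w')+\lambda\|w'-y'\|\ge f(y')$. Therefore
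$$f(w)+\Big(\lambda+\frac{\varepsilon_k}{k^2}\Big)\|w-y'\|\ge f(y')-\frac{(L+1)\sqrt n\,h\varepsilon_k}{k^3}+\frac{h\varepsilon_k}{6k^2}>f(y')$$
when $k>6(L+1)\sqrt n$. This proves (4).

At termination, (4) shows that $f+\lambda\|\cdot-y\|$ attains its minimum over $R$ at an interior point. That point lies in $B(y,\varepsilon_k)$, and $f$ has a subgradient of norm at most $\lambda\le\varepsilon_k$ there. □

### 4.2 Minimization algorithm

The method maintains a box whose boundary lies above the current function value. If the middle section of the box also lies above this value, the box is halved. Otherwise the section is searched, and the iterate may jump towards its anchor.

We say that a face is *high* at iteration $k$ if
$$f>f(x_k)+\sqrt{\varepsilon_k}\quad\text{on its }2^k\text{-grid}.$$

**Algorithm 4** Minimization algorithm

> **Step 0 (Initialization)** Given $x_1$, set $Q=x_1+[-1,1]^n$ and $k=1$.
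>
> **Step 1 (Check the box)** If $x_k\notin Q$ or some facet of $Q$ is not high, reset $Q$ to $x_1+[-j,j]^n$, where $j\ge k$ is the least integer for which this cube contains $x_k$.
>
> **Step 2 (Halve the box)** Let $S$ be the section of $Q$ that bisects its first longest edge. If $S$ is high, replace $Q$ by a closed half containing $x_k$, set $z_k=x_k$, and go to Step 4.
>
> **Step 3 (Move towards the anchor)** Compute $Z_k(S)$ and $t_k=t_k(S)$. Let $z_k$ minimize $f$ over
> $$\{x_k\}\cup\{z\in Z_k(S):\|z-t_k\|\le\tfrac12\|x_k-t_k\|\},$$
> with ties resolved in favor of $x_k$.
>
> **Step 4 (Descent)** Compute $x_{k+1}$ from $z_k$. In *version A*, use Algorithm 2 with tolerance $\varepsilon_k$. In *version B*, use Algorithm 3 at level $k$ in $Q$. Increase $k$ by one and go to Step 1.

Let $Q_k$ be the box with which Step 4 of iteration $k$ is entered. It contains $x_k$ and $z_k$. In both versions
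$$f(x_{k+1})+c\varepsilon_k\|x_{k+1}-z_k\|\le f(z_k)\le f(x_k), \tag{5}$$
so all iterates lie in $M$.

**Lemma 4.1** *For all large $k$ we have $Q_k\subset x_1+[-k,k]^n$ and*
$$f>\theta_k:=\min\{f(x_1),\,f(x_k)+\sqrt{\varepsilon_{k+1}}\}\quad\text{on }\operatorname{bd}Q_k.$$

*Proof* For large $k$, the set $M$ lies in the interior of $x_1+[-k,k]^n$. All boxes used so far then lie in this cube, and a reset at iteration $k$ produces exactly this cube. On its boundary $f>f(x_1)$.

Every other point $w\in\operatorname{bd}Q_k$ lies on a face that was found high at iteration $k$. Suppose $f(w)\le\theta_k$. Then $w\in M$, and a grid point of that face lies within $\sqrt n\,k\varepsilon_k$ of $w$. Its value is at most
$$f(x_k)+\sqrt{\varepsilon_{k+1}}+L\sqrt n\,k\varepsilon_k.$$
For large $k$ this is less than $f(x_k)+\sqrt{\varepsilon_k}$, a contradiction. □

Let $y_N$ denote the last iterate $x_k$ computed within the first $N$ evaluations.

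**Theorem 4.1** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $M=\{x:f(x)\le f(x_1)\}$ be bounded. For version A, assume also (1). Then the following statements hold almost surely for Algorithm 4.*

(a) *Every iteration is finite, $f(x_k)$ is nonincreasing, and the whole sequence $(x_k)$ converges to a point $\bar x$ with $0\in\partial f(\bar x)$.*

(b) *In version A, $\Gamma f(y_N)=O(N^{-1/\max\{n-1,4\}})$.*

(c) *In version B, which uses only function values, $\Gamma f(y_N)=O(N^{-1/(n-1)}\log^4N)$.*

*The constants may depend on $f$, $n$, $x_1$, $\kappa$ and the random choices.*

*Proof* By Propositions 4.1 and 4.2 and Lemma 4.1, all iterations are finite and
$$\Gamma f(x_{k+1})\le\varepsilon_k\quad\text{for all large }k. \tag{6}$$

*The rates.* Steps 1–3 of iteration $k$ use $O(2^{km})$ evaluations. In version A, let $D_k$ be the cost of Step 4. Proposition 4.1 and (5) give
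$$\mathbb E\sum_k\varepsilon_k^4D_k\le C\sum_k\varepsilon_k^2+C\,(f(x_1)-\min f)<\infty. \tag{7}$$
Hence $D_k=O(2^{4k})$ almost surely.

The total cost $T_k$ of the first $k$ iterations is therefore $O(2^{k\max\{m,4\}})$ in version A. In version B it is $O(k^{3n-2}2^{km})$ by Proposition 4.2. If $T_k\le N<T_{k+1}$, then $y_N=x_{k+1}$, and $k\le\log_2N$ because of the grid evaluated in Step 2. Now (b) and (c) follow from (6) and the inequality $(3n-2)/(n-1)\le4$.

By (6) and Lemma 2.1, it remains to prove that $(x_k)$ converges.

*There are finitely many resets.* Every move strictly lowers $f$. So if $f(x_k)=f(x_1)$ for all $k$, the sequence is constant and there is nothing to prove. Otherwise $\theta_k=f(x_k)+\sqrt{\varepsilon_{k+1}}$ for all large $k$.

We claim that $x_{k+1}\in Q_k$ for large $k$. In version B this always holds. In version A, an accepted step leaving $Q_k$ would cross $\operatorname{bd}Q_k$ at a point with value at most $f(x_k)+L\varepsilon_k<\theta_k$, contrary to Lemma 4.1.

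The same lemma shows that all facets of $Q_k$ are high at iteration $k+1$. Thus resets eventually cease, and from then on the boxes are nested. If they are halved infinitely often, their diameters tend to zero and $(x_k)$ converges.

*The case of finitely many halvings.* Now $Q$ and $S$ are eventually fixed, and $S$ is not high at any late iteration. Thus $f_S\le f(x_k)+\sqrt{\varepsilon_k}$ for all large $k$. Since $f(x_k)$ is nonincreasing,
$$f(x_k)\ge f_S\quad\text{for all }k. \tag{8}$$
The faces that can occur as $S$ form a countable family determined by $x_1$. So we may assume that Proposition 3.2 holds for all of them. Let $x^*$ be the point that it provides for the final $S$, and put
$$e_k=\|x_k-x^*\|,\qquad \ell_k=\|x_{k+1}-z_k\|.$$
By (5) and (8),
$$\ell_k\le\frac{f(z_k)-f_S}{c\,\varepsilon_k}. \tag{9}$$
The anchor $t_k$ is a candidate in Step 3, so $f(z_k)\le f(t_k)$. Proposition 3.2(b) and (9) give $\ell_k\to0$.

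Fix $\eta>0$. Choose a cell $U\ni x^*$ of diameter at most $\eta/4$, and consider only indices so large that $\|t_k-x^*\|\le\eta/6$. If $e_k\ge\eta$, then every $z\in U$ satisfies
$$\|z-t_k\|\le\tfrac5{12}\eta\le\tfrac12\|x_k-t_k\|.$$
All points of $Z_k(S)\cap U$ are then candidates in Step 3, so $\ell_k\le\beta_k(U)/c$ by (9). Proposition 3.2(a) yields
$$\sum_{k:\,e_k\ge\eta}\ell_k<\infty. \tag{10}$$

Call $k$ a *jump* if $z_k\ne x_k$. At a jump,
$$\|z_k-x^*\|\le\tfrac12e_k+\tfrac32\|t_k-x^*\|\le\tfrac12e_k+\tfrac14\eta.$$
Consequently, for all large $k$,
$$e_{k+1}\le\begin{cases}\eta+\ell_k&\text{if }e_k<\eta,\\ e_k+\ell_k&\text{if }e_k\ge\eta\text{ and }k\text{ is not a jump},\\ e_k+\ell_k-\eta/4&\text{if }e_k\ge\eta\text{ and }k\text{ is a jump}.\end{cases} \tag{11}$$

Suppose first that $\liminf e_k=0$. By (11), each late stretch of indices with $e_k\ge\eta$ begins at a value at most $\eta+o(1)$. During the stretch, $e_k$ grows by at most a tail of the series (10). Hence $\limsup e_k\le\eta$. As $\eta$ is arbitrary, $x_k\to x^*$.

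Suppose instead that $\liminf e_k>0$, and take $\eta$ smaller than this number. Then $\sum_k\ell_k<\infty$ by (10), and (11) allows only finitely many jumps. After the last jump $\|x_{k+1}-x_k\|=\ell_k$, so $(x_k)$ is a Cauchy sequence. □

## 5 Optimality of the rate

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. It may return $f(x)$, the whole set $\partial f(x)$, and all derivatives that exist at $x$. In particular, there are local oracles that satisfy (1).

A *method* chooses each query from a random seed and the previous answers. After $N$ queries it reports a point $y_N$, which need not have been queried. No descent property is assumed.

**Theorem 5.1** *Let $n\ge2$, and let $\rho_N>0$ satisfy $\rho_N=o(N^{-1/(n-1)})$. For every method with a local oracle there is a $1$-Lipschitz function $f:\mathbb R^n\to\mathbb R$ with bounded level sets such that*
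$$\mathbb P\big((y_N)\text{ converges and }\Gamma f(y_N)=O(\rho_N)\big)=0.$$
*Moreover, every Clarke stationary point of $f$ is a global minimizer.*

The function consists of nested valleys that slope alternately towards their two ends. Each valley is hidden inside the previous one until the method has had to report a point near the lower end of that previous valley.

### 5.1 Construction of the function

Let $b_0=0$ and let $a_1$ be the first coordinate vector. Enumerate the closed balls with rational centers and positive rational radii as $G_1,G_2,\dots$, starting with $G_1=B(a_1,1/100)$ and $G_2=B(b_0,1/100)$. For $b\in G_1\cup G_2$ define
$$\varphi_b(x)=\sup\{\operatorname{dist}(x,G_i)/i:\ b\in G_i\}.$$

**Lemma 5.1** *The function $\varphi_b$ is convex and $1$-Lipschitz, vanishes only at $b$, and satisfies*
$$\tfrac12\|x-b\|-\tfrac1{100}\le\varphi_b(x)\le\|x-b\|.$$
*Near each $x\ne b$ it agrees with a member of a countable family of functions that does not depend on $b$.*

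*Proof* Each term of the supremum is convex, $1$-Lipschitz and at most $\|x-b\|/i$. The term with $i=1$ or $i=2$ gives the lower bound.

If $x\ne b$, some $G_i$ contains $b$ but not $x$. So $\varphi_b$ is bounded away from zero near $x$. The terms tend to zero uniformly near $x$, so only finitely many of them matter there. Finally, there are only countably many finite sets of indices. □

Put $r_1=1/100$, $h_1=0$ and $N_0=0$. At the start of stage $j\ge1$, we have points $b_{j-1},a_j$, numbers $r_j,h_j$ and functions $g_1,\dots,g_{j-1}$. Define
$$I_j=[b_{j-1},a_j],\qquad K_j=I_j+B(0,r_j).$$
The stage consists of three choices. The constant $C_n$, which depends only on $n$, is specified in the third.

**(i) The slope.** Choose $N_j>N_{j-1}$ so large that $\sigma_j=j\rho_{N_j}$ satisfies
$$\sigma_j\le r_j/100,\qquad C_n(N_j+1)(\sigma_j/r_j)^{n-1}\le2^{-j}, \tag{12}$$
and, if $j\ge2$,
$$\sigma_j\le\sigma_{j-1}\varphi_{b_{j-1}}(x)\quad\text{whenever }\|x-b_{j-1}\|\ge r_j. \tag{13}$$
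This is possible by Lemma 5.1 and because $N\rho_N^{n-1}\to0$.

**(ii) The lower end.** For $b_j\in B(a_j,r_j/4)$ put
$$g_j=h_j+\max\{\operatorname{dist}(\cdot,K_j),\ \sigma_j\varphi_{b_j}\},\qquad f_j=\min_{i\le j}g_i.$$
Choose $b_j$ so that the method, run on $f_j$, almost surely never queries or reports $b_j$.

To see that this is possible, fix the seed. By Lemma 5.1, the answer at any given point other than $b_j$ belongs to a countable set that does not depend on $b_j$. By induction, all points queried or reported up to and including the first occurrence of $b_j$ lie in a countable set that does not depend on $b_j$. So for each seed only countably many choices of $b_j$ are ever hit. By Fubini's theorem, almost every choice has the required property.

**(iii) The next valley.** In the run on $f_j$, let $X_j$ be the random set consisting of the first $N_j$ queries and the point reported after them. Choose $\tau_j\in(0,1]$ with
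$$\mathbb P\big(X_j\cap B(b_j,\tau_j)\ne\emptyset\big)\le2^{-j}. \tag{14}$$
For $a\in B(b_{j-1},r_j/4)$ let
$$V_j(a)=\{x\ne b_j:\operatorname{dist}(x,[b_j,a])\le5\sigma_j\|x-b_j\|\}.$$
We have $\|a-b_j\|\le2$. So if $x\in V_j(a)$, then $a$ lies within $10\sigma_j$ of the line through $b_j$ and $x$. For fixed $x$ and uniformly distributed $a$, this has probability at most $C_n(\sigma_j/r_j)^{n-1}$, by comparison of the volumes of a cylinder and a ball. By (12) and averaging, we can fix $a_{j+1}\in B(b_{j-1},r_j/4)$ with
$$\mathbb P\big(X_j\cap V_j(a_{j+1})\ne\emptyset\big)\le2^{-j}. \tag{15}$$
Finally, put $r_{j+1}=\sigma_j\tau_j$ and $h_{j+1}=h_j-r_{j+1}$.

These choices give $r_{j+1}\le\sigma_j\le r_j/100$ and $\|b_{j+1}-b_{j-1}\|\le r_j/2$. Hence every admissible $b_j$ lies in $G_1$ for odd $j$ and in $G_2$ for even $j$, and the construction is well defined. The segment $I_{j+1}$ lies within $r_j/4$ of $I_j$, so
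$$K_{j+1}+B(0,r_j/2)\subset K_j,\qquad \operatorname{diam}K_j\le2. \tag{16}$$
Each $g_j$ is convex and $1$-Lipschitz, with minimum value $g_j(b_j)=h_j$. Also,
$$g_{j+1}\le h_{j+1}+2\sigma_{j+1}\le h_j-r_{j+1}/2\quad\text{on }K_{j+1}. \tag{17}$$

Define
$$f=\inf_{j\ge1}g_j.$$
The sequence $(h_j)$ decreases to a finite limit $h_\infty$. The function $f$ is $1$-Lipschitz and satisfies $f\ge h_\infty+\operatorname{dist}(\cdot,K_1)$. Its level sets are therefore bounded.

### 5.2 Proof of the lower bound

The first lemma locates the points at which the later stages can change $f_j$. Consider the closed set
$$E_j=\{x:\operatorname{dist}(x,I_{j+1})\le3r_{j+1}+\sigma_j\|x-b_j\|\}.$$

**Lemma 5.2** *We have $E_j\subset K_j$. If $l>j$ and $g_l(x)\le g_j(x)$, then $x\in E_j$. In particular, $f=f_j$ outside $E_j$.*

*Proof* For $x\in E_j$, the number $d=\operatorname{dist}(x,I_{j+1})$ satisfies $d\le3\sigma_j+\sigma_j(d+2)$. Thus $d\le6\sigma_j\le r_j/2$, and $x\in K_j$ by (16).

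Let $l>j$ and $g_l(x)\le g_j(x)$. Since $h_l\ge h_j-2r_{j+1}$ and $K_l\subset K_{j+1}$,
$$\operatorname{dist}(x,K_{j+1})\le2r_{j+1}+\max\{\operatorname{dist}(x,K_j),\ \sigma_j\|x-b_j\|\}.$$
Suppose that the first entry of the maximum is strictly larger than the second. Then $x\notin K_j$, and (16) gives $\operatorname{dist}(x,K_{j+1})\ge\operatorname{dist}(x,K_j)+r_j/2$. This is impossible because $r_j/2>2r_{j+1}$. So the maximum equals its second entry, and $x\in E_j$. □

The second lemma shows that $f_j$ is not nearly stationary away from $b_j$.

**Lemma 5.3** *Let $\delta=\sigma_j/20$ and $\|y-b_j\|\ge1/3$. Then*
$$\operatorname{dist}(0,\partial_\delta f_j(y))\ge\frac{\sigma_j}{20(\|y\|+2)}.$$
*Moreover, $0\notin\partial f_j(x)$ for every $x\ne b_j$.*

*Proof* Let $i$ be the least index that is active for $f_j$ somewhere in $B(y,\delta)$. We claim that
$$g_l(z)-g_l(b_i)\ge\sigma_j/10\quad\text{whenever }l\text{ is active at }z\in B(y,\delta). \tag{18}$$
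If $i=j$, then $l=j$, and (18) follows from $g_j(z)-g_j(b_j)\ge\sigma_j\varphi_{b_j}(z)$ and Lemma 5.1.

Suppose $i<j$. On $B(y,\delta)$ we have
$$f_j\ge h_i-2\delta>h_i-r_{i+1}/4.$$
By (17), this ball does not meet $K_{i+1}$. By Lemma 5.2, no index $l\ge i+2$ is active in it. Two cases remain.

- If $i$ is active at $z$, then $\|z-b_i\|>r_{i+1}$ because $z\notin K_{i+1}$. So (13) gives $g_i(z)-g_i(b_i)\ge\sigma_{i+1}\ge\sigma_j$.
- If $i+1$ is active at $z$, then (17), applied at $b_i\in K_{i+1}$, gives $g_{i+1}(z)-g_{i+1}(b_i)\ge r_{i+1}/4\ge\sigma_j$.

This proves (18). For $l$ and $z$ as in (18) and $\zeta\in\partial g_l(z)$, convexity and $\|\zeta\|\le1$ give
$$\langle\zeta,y-b_i\rangle\ge g_l(z)-g_l(b_i)-\delta\ge\sigma_j/20.$$
The inequality passes to convex combinations, and hence to all of $\partial_\delta f_j(y)$. Since $\|y-b_i\|\le\|y\|+2$, the first assertion follows.

For the second, repeat the argument with the ball replaced by the single point $x$. In the case $i=j$, use $\varphi_{b_j}(x)>0$. In both cases $\langle\zeta,x-b_i\rangle>0$ for every $\zeta\in\partial f_j(x)$. □

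*Proof of Theorem 5.1* On $\bigcap_jK_j$ we have $f=h_\infty=\min f$, by (17). Any other point $x$ lies outside some $K_j$. Then $x\ne b_j$ and $f=f_j$ near $x$, so $0\notin\partial f(x)$ by Lemma 5.3. Thus all stationary points of $f$ are global minimizers.

Run the method on $f$ and on every $f_j$ with the same seed. By (14), (15) and the Borel–Cantelli lemma, the following holds almost surely for all large $j$: every $x\in X_j$ satisfies $\|x-b_j\|>\tau_j$ and
$$\operatorname{dist}(x,I_{j+1})>5\sigma_j\|x-b_j\|\ge3r_{j+1}+2\sigma_j\|x-b_j\|. \tag{19}$$
For such $j$, the set $X_j$ misses the closed set $E_j$. By Lemma 5.2 and locality, the runs on $f$ and on $f_j$ agree for $N_j$ queries. In particular, the point $y=y_{N_j}$ reported for $f$ belongs to $X_j$.

Suppose also that $\|y-b_j\|\ge1/3$. Then, by (19), the point $y$ violates the inequality defining $E_j$ by more than $\sigma_j/3$. The difference of the two sides of that inequality is $2$-Lipschitz, so $B(y,\sigma_j/20)$ misses $E_j$. Hence $\partial_{\sigma_j/20}f(y)=\partial_{\sigma_j/20}f_j(y)$, and Lemma 5.3 gives
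$$\Gamma f(y_{N_j})\ge\frac{\sigma_j}{20(\|y_{N_j}\|+2)}=\frac{j\,\rho_{N_j}}{20(\|y_{N_j}\|+2)}. \tag{20}$$

Now suppose that $(y_N)$ converges. Since $\|b_j-b_{j+1}\|\ge0.98$, we have $\|y_{N_j}-b_j\|\ge1/3$ for infinitely many $j$. The sequence $(y_N)$ is bounded, so (20) shows that $\Gamma f(y_N)/\rho_N$ is unbounded. □

**Corollary 5.1** *Let $n\ge6$ and $p\ge0$. Suppose that a method with a local oracle satisfies $\Gamma f(y_N)=O(N^{-1/4}\log^pN)$ almost surely for every Lipschitz function with bounded level sets. Then, for some such function, its reported points almost surely fail to converge.*

*Proof* Apply Theorem 5.1 with $\rho_N=N^{-1/4}\log^p(N+1)$. □

*Remark 5.1* If Steps 1–3 of version A are omitted, so that $z_k=x_k$, then (7) gives the rate $O(N^{-1/4})$. By Corollary 5.1, this plain variable metric Goldstein method does not always converge when $n\ge6$, whatever rule is used to compute the matrices $I\preceq H\preceq\kappa I$ from past evaluations.

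## 6 Conclusions

For every locally Lipschitz function with a bounded level set, stationarity of cluster points can be strengthened to almost sure convergence of a descent sequence, with a rate for the Goldstein modulus. For $n\ge5$ the rate $N^{-1/(n-1)}$ is attained with gradients available almost everywhere, and no convergent method with a local oracle can guarantee a better one. For $n=2,3,4$ the same exponent is optimal, and we leave open whether the logarithmic factor is needed.

The results are asymptotic and concern the number of evaluations. The searches in Algorithm 4 are too expensive for large $n$, and Theorem 5.1 shows that a cost of this order cannot be avoided on the whole class. A method that is both convergent and fast in high dimension must rely on further structure of the objective.
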